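# Spectral Gap Error Bounds for Truncated CUR in the Spectral Norm: the Optimal Rank Factor, and Fourth-Order Accuracy under a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson et al. (AISTATS 2015) bounded the squared spectral error of the rank-$k$ truncation of $CC^\dagger AR^\dagger R$ by $\sigma_{k+1}^2+k\,\mathcal C^2\sigma_{p+1}^2$. Here $p\ge k$, and $\mathcal C$ measures the quality of the column and row sketches. We show that the smallest factor that can replace $k$ is $(\pi^{-1}\ln k+O(1))^2$. The upper bound needs no singular value gap, and the lower bound uses actual columns and rows. For the modified Nyström method on positive semidefinite matrices, the factor $2$ suffices. When $\sigma_k>\sigma_{k+1}$, we also bound the excess error to fourth order in $\sigma_{p+1}/\sigma_{k+1}$, with a constant inversely proportional to the relative gap. This determines, up to absolute constants, the worst-case spectral error of this approximation under the best column and row selection, once the sample size exceeds a constant multiple of an effective dimension $d\ge 2k+2$ and the prescribed gap is below $1/2$.

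## 1 Introduction

A CUR decomposition represents a matrix $A$ through some of its own columns $C$, some of its own rows $R$, and a small core. Its factors inherit the sparsity and meaning of the data, which makes it an attractive substitute for the SVD [5, 8]. The symmetric version, the modified Nyström method, is used to compress kernel matrices [19]. In both cases one usually samples more columns than the target rank $k$ and then truncates to rank $k$.

Truncation is well understood in the Frobenius norm, where the truncated SVD of the core is the best choice [4, 10]. Order-optimal CUR algorithms [5] and sharp bounds for the randomized SVD [9] are known in that norm. For the spectral norm, Anderson et al. [2, Theorem 4] proved the *spectral gap error bound*

$$\|A-\tilde A_k\|_2^2\le\sigma_{k+1}^2+k\,(\mathcal C_\Omega+\mathcal C_\Psi)^2\sigma_{p+1}^2. \tag{1}$$

Here $\tilde A_k$ is the output of their StableCUR algorithm, and $\mathcal C_\Omega,\mathcal C_\Psi$ measure how well the sketches capture the $p$ leading singular vectors.

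Bound (1) has the same excess term as its Frobenius counterpart. This is typical of spectral bounds obtained through Gu's reverse Eckart–Young theorem [10, 18], and Gu noted that mixing the two norms may be wasteful [10, Remark 3.4]. Other approaches have different limitations. Splitting the error into a projection part and a truncation part [4, 11] avoids the factor $k$, but leaves an excess that does not vanish with $\mathcal C_\Omega+\mathcal C_\Psi$. Bounds based on singular vector accuracy [15, 16] deteriorate as a gap closes. The one-sided bound of [7] has relative excess of order $d/\ell$, for sketch size $\ell$ and effective dimension $d$.

We keep the algorithm of [2] and improve (1) in two ways. First, we determine its true dependence on the rank. Under the same hypotheses,

$$\|A-\tilde A_k\|_2^2\le\sigma_{k+1}^2+\left[\Big(\frac{\ln k}{\pi}+3\Big)^2+10\right](\mathcal C_\Omega+\mathcal C_\Psi)^2\sigma_{p+1}^2,$$

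and the leading term $(\ln k)^2/\pi^2$ cannot be lowered. More precisely, $k$ may be replaced inside the logarithm by the number of orders of magnitude occupied by the gaps $1-\sigma_{p+1}^2/\sigma_j^2$, $j\le k$. For the modified Nyström method on positive semidefinite matrices there is no logarithm.

Second, we improve the order of accuracy. Bound (1) gives the error factor $1+O(\tau^2)$, where $\tau=\sigma_{p+1}/\sigma_{k+1}$. For bounded sketch constants and a fixed relative gap between $\sigma_k$ and $\sigma_{k+1}$, we prove the factor $1+O(\tau^4)$. With such a gap, $O(d/\sqrt\epsilon)$ deterministically chosen columns and rows give the factor $1+\epsilon$, whereas a second-order analysis asks for $O(d/\epsilon)$.

The logarithm comes from the norm of triangular truncation, whose growth is classical [3, 12, 13]. Our contribution is to show that this operator governs the error of truncated CUR, from above and from below.

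## 2 Preliminaries

This section fixes the setting, which follows [2], and records the results we use.

### 2.1 The Truncated CUR Decomposition

Let $P$ and $Q$ be the orthogonal projectors onto the column space of $C$ and the row space of $R$. Put

$$\tilde A=CC^\dagger AR^\dagger R=PAQ,$$

and let $\tilde A_k$ be any rank-$k$ truncated SVD of $\tilde A$. The modified Nyström method is the case $A\succeq0$, $R=C^T$.

### 2.2 Notation

The matrix $A\in\mathbb R^{m\times n}$ has rank $\rho$, singular values $\sigma_1\ge\dots\ge\sigma_\rho>0$ and truncated SVDs $A_j$. Fix $1\le k\le p<\rho$ and write

$$A=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T,\qquad U_1\Sigma_1V_1^T=A_p.$$

We set

$$\tau_j=\frac{\sigma_{p+1}}{\sigma_j},\qquad g=1-\frac{\sigma_{k+1}^2}{\sigma_k^2},\qquad d(A)=k+\frac{\|A-A_k\|_F^2}{\sigma_{k+1}^2}.$$

Unmarked norms are spectral or Euclidean. A term that divides by a zero gap is read as $+\infty$.

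### 2.3 The Sketching Model

Let $C=A\Pi_c$ and $R=\Pi_r^TA$, and put $\Omega_i=V_i^T\Pi_c$ and $\Psi_i=U_i^T\Pi_r$. In the sketching model, $\Omega_1$ and $\Psi_1$ have full row rank and

$$\|\Omega_2\Omega_1^\dagger\|\le\mathcal C_\Omega,\qquad\|\Psi_2\Psi_1^\dagger\|\le\mathcal C_\Psi,\qquad\mathcal C:=\mathcal C_\Omega+\mathcal C_\Psi. \tag{2}$$

As in [11], we have $C\Omega_1^\dagger V_1^T=A_p+U_2\Sigma_2\Omega_2\Omega_1^\dagger V_1^T$, and similarly for the rows. Hence $P$ and $Q$ have rank at least $k$, and

$$\|(I-P)A_p\|\le\mathcal C_\Omega\sigma_{p+1},\qquad\|A_p(I-Q)\|\le\mathcal C_\Psi\sigma_{p+1}. \tag{3}$$

Our upper bounds use the sketching model only through these consequences.

### 2.4 Deterministic Column Selection

**Theorem 1. (Cohen, Nelson and Woodruff [7])** *Given a matrix $B$, $s\ge1$ and $0<\epsilon<1/2$, a deterministic polynomial-time algorithm finds a diagonal matrix $S$ with $O(s/\epsilon^2)$ nonzero entries such that*

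$$\|B^TS^2B-B^TB\|\le\epsilon\,(\|B\|^2+\|B\|_F^2/s).$$

## 3 Theoretical Results

We treat the rank factor first, then the order of accuracy, and then column and row selection. All proofs are in the Appendix.

### 3.1 The Optimal Rank Factor

For each $j\le k$ with $\tau_j^2(1+\mathcal C^2)<1$, define the *scale*

$$n_j=\lfloor-\ln(1-\tau_j^2)\rfloor.$$

Let $N$ be the number of distinct scales, with $N=1$ if no index qualifies. Then

$$N\le\min\left\{k,\ \ 1+\ln\frac1{1-\tau_k^2},\ \ 1+\ln(1+\mathcal C^{-2})\right\}. \tag{4}$$

**Upper Bound.**

**Theorem 2.** *In the sketching model,*

$$\|A-\tilde A_k\|^2\le\sigma_{k+1}^2+\left[\Big(\frac{\ln N}{\pi}+3\Big)^2+10\right]\mathcal C^2\sigma_{p+1}^2.$$

**Lower Bound.** When $p=k$ and $\mathcal C\to0$, the leading term is attained for every choice of leading singular values with $\sigma_k>\sigma_{k+1}$.

**Theorem 3.** *Let $\sigma_1\ge\dots\ge\sigma_k>\sigma_{k+1}>0$ and $p=k$. Let $N_0$ be the number of distinct values of $\lfloor-\ln(1-\tau_j^2)\rfloor$, $j\le k$. There are $3k\times3k$ matrices $A=A(\alpha)$, $\alpha>0$, with singular values $\sigma_1,\dots,\sigma_k$ followed by $2k$ copies of $\sigma_{k+1}$, such that the following holds. Selecting the first $2k$ columns and the first $2k$ rows satisfies the sketching model with $\mathcal C_\Omega=\alpha$ and $\mathcal C_\Psi=0$, and*

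$$\liminf_{\alpha\to0}\frac{\|A-\tilde A_k\|^2-\sigma_{k+1}^2}{\alpha^2\sigma_{k+1}^2}\ge\max\Big\{1,\ \frac{\ln N_0}{\pi}-1\Big\}^2.$$

Taking $1-\tau_j^2=e^{-j}$ gives $N_0=k$, and hence the following.

**Corollary 4.** *The smallest number $\kappa_k$ that can replace the factor $k$ in (1), for all matrices, all $p\ge k$ and all sketches in the sketching model, satisfies*

$$\max\Big\{1,\frac{\ln k}\pi-1\Big\}^2\le\kappa_k\le\Big(\frac{\ln k}\pi+3\Big)^2+10.$$

**The Nyström Method.**

**Theorem 5.** *In the sketching model with $A\succeq0$ and $R=C^T$,*

$$\|A-\tilde A_k\|^2\le\sigma_{k+1}^2+8\,\mathcal C_\Omega^2\sigma_{p+1}^2.$$

**Discussion.** Theorem 5 is (1) with $\mathcal C_\Psi=\mathcal C_\Omega$ and with $2$ in place of $k$. For general matrices no constant will do. By (4), however, the factor grows at most like the square of a double logarithm of $1/(1-\tau_k)$ or of $1/\mathcal C$. It equals $19$ whenever $\tau_k\le3/4$ or $\mathcal C\ge1$. A similar double logarithm appears in the perturbation theory of the operator absolute value [1].

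We have not optimized the constants $3$ and $10$. Even for $N=k$, the factor in Theorem 2 is smaller than $k$ for all $k\ge27$. For smaller $k$, (1) may be the better bound. The improvement is specific to the spectral norm: in the Frobenius bound of [2], the factor $k$ is exact (Appendix A.4).

### 3.2 Fourth-Order Error Bounds

Let $\nu_c=\|(I-P)A\|$, $\nu_r=\|A(I-Q)\|$ and $\nu^2=\nu_c^2+\nu_r^2$.

**Theorem 6.** *For arbitrary $C$ and $R$,*

$$\|A-\tilde A_k\|^2\le\sigma_{k+1}^2+\min\left\{\nu^2,\ \frac{2\nu^4}{g\,\sigma_{k+1}^2}\right\}.$$

*In the sketching model, $\nu^2\le(2+\mathcal C_\Omega^2+\mathcal C_\Psi^2)\sigma_{p+1}^2$. If also $\mathcal C_\Omega\mathcal C_\Psi\ge1$, then*

$$\|A-\tilde A_k\|^2\le\left(1+\min\left\{\mathcal C^2\tau_{k+1}^2,\ \frac{2\,\mathcal C^4\tau_{k+1}^4}{g}\right\}\right)\sigma_{k+1}^2. \tag{5}$$

The first term of the minimum is the standard Pythagorean estimate, as in [4]. The second term is the new one.

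The constants supplied in [2, Theorems 5–7] for deterministic selection, uniform sampling and leverage score sampling are all at least $1$, so (5) applies to each of them. Theorems 2 and 6 are complementary: the first matters for accurate sketches, and the second for rapid spectral decay.

### 3.3 Bounds for Deterministic Column and Row Selection

**Theorem 7.** *Write $\eta=d/\ell$. There is an absolute constant $K$ such that the following hold.*

*(a) If $d\ge d(A)$ and $\ell\ge Kd$, then, given the SVD of $A$, a deterministic polynomial-time algorithm selects at most $\ell$ columns and at most $\ell$ rows with*

$$\|A-\tilde A_k\|^2\le\big(1+K\min\{\eta,\eta^2/g\}\big)\sigma_{k+1}^2.$$

*(b) For all $k\ge1$, $\ell\ge d\ge2k+2$ and $0\le g_0<1/2$, there is a matrix with $d(A)\le d$ and $g\ge g_0$ for which every choice of at most $\ell$ columns and at most $\ell$ rows gives*

$$\|A-\tilde A_k\|^2\ge\big(1+\tfrac1{100}\min\{\eta,\eta^2/g_0\}\big)\sigma_{k+1}^2.$$

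Thus $O\big(d/\sqrt{\epsilon\max\{\epsilon,g\}}\big)$ columns and rows give the factor $1+\epsilon$ for $0<\epsilon\le1$. Part (b) also shows that Theorem 6 has the right order. It concerns the approximation $\tilde A_k$ only and says nothing about other cores.

## 4 Conclusion

The rank factor in the spectral-norm gap bound for truncated CUR is asymptotically $(\ln k)^2/\pi^2$, and it is bounded for the positive semidefinite modified Nyström method. When $\sigma_k$ is separated from $\sigma_{k+1}$, the same approximation is accurate to fourth order. The exact value of $\kappa_k$ and the best constant in Theorem 5 remain open.

## Appendix: Proofs

### A.1 Setup

Let $\theta_j=\sigma_j(\tilde A)\le\sigma_j$ and $F=A-\tilde A_k$. When $P$ and $Q$ have rank at least $k$, we can write $\tilde A_k=Z\Theta W^T$. Here $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$, the matrices $Z$ and $W$ have orthonormal columns $z_j$ and $w_j$, and

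$$PZ=Z,\quad QW=W,\quad PAW=Z\Theta,\quad QA^TZ=W\Theta.$$

Since $FW=(I-P)AW$ and $F(I-WW^T)=A(I-WW^T)$,

$$\|F\|^2\le\|A(I-WW^T)\|^2+\|(I-P)AW\|^2. \tag{6}$$

Let $\|M\|_S=\max_{\|X\|\le1}\|M\circ X\|$, where $\circ$ is the entrywise product. Multiplying the columns of $M$ by scalars of modulus at most $1$ does not increase this norm. We use four standard facts; for (F2) and (F3), see [17].

- **(F1)** $\|\sum_iL_i\Phi R_i\|^2\le\|\sum_iL_iL_i^T\|\,\|\Phi\|^2\,\|\sum_iR_i^TR_i\|$. This follows by writing the sum as a block row times a block diagonal times a block column.
- **(F2)** If $M_{ij}=\langle a_i,b_j\rangle$ for Hilbert space vectors of norm at most $1$, then $\|M\|_S\le1$.
- **(F3)** (Hilbert's inequality.) The matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$.
- **(F4)** If $Q$ is an orthogonal projector, $y=Qv$ and $\|v-y\|\le s\|v\|$, then $y$ is within distance $s\|y\|$ of the line through $v$. Indeed, the angle between $y$ and $v$ has sine at most $s$.

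### A.2 Three Lemmas

The first lemma is a version of [2, Theorem 3] that uses only (3).

**Lemma 8.** *Under (3), $\theta_j^2\ge\sigma_j^2-\mathcal C^2\sigma_{p+1}^2$ for $j\le k$.*

*Proof.* Scale so that $\sigma_{p+1}=1$. We may assume $\mathcal C_\Psi<\sigma_j$. Since $A_jQA_j^T=A_jA_j^T-A_j(I-Q)A_j^T$, the matrix $A_jQ$ has $j$ nonzero singular values, whose squares are at least $\sigma_j^2-\mathcal C_\Psi^2$.

Let $y$ be a unit vector in the row space of $A_jQ$. Then $y=Qv$ for some $v$ in the row space of $A_j$, and $\|(I-Q)v\|\le(\mathcal C_\Psi/\sigma_j)\|v\|$. By (F4), $t:=\|(A-A_j)y\|\le\mathcal C_\Psi$. Therefore

$$\|\tilde Ay\|^2=\|Ay\|^2-\|(I-P)Ay\|^2\ge\|A_jy\|^2+t^2-(\mathcal C_\Omega+t)^2\ge\sigma_j^2-\mathcal C^2.$$

This holds on a $j$-dimensional subspace, which proves the claim. ∎

The second lemma controls a symmetric matrix on the complement of its dominant Ritz vectors, without any gap.

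**Lemma 9.** *Let $H$ be symmetric, and let $\mathcal W\preceq\mathcal P$ be orthogonal projectors such that $\mathcal W$ commutes with $\mathcal PH\mathcal P$. Let $t_0>0$ satisfy $\|\mathcal PH\mathcal P(I-\mathcal W)\|\le t_0$. Suppose that $\|(I-\mathcal P)Hy\|\le\beta\|y\|$ for all $y$ in the span of the eigenvectors of $H$ whose eigenvalues exceed $t_0$ in modulus. Then*

$$\|H(I-\mathcal W)\|^2\le t_0^2+4\beta^2.$$

*Proof.* Let $\gamma=\|H(I-\mathcal W)\|$. We may assume $\gamma>t_0$. Put $t^2=(\gamma^2+t_0^2)/2$. Let $HY=Y\Lambda$ collect the orthonormal eigenvectors whose eigenvalues exceed $t$ in modulus. From $H^2\preceq t^2I+Y(\Lambda^2-t^2I)Y^T$ we get

$$\gamma^2\le t^2+\|(I-\mathcal W)Y(\Lambda^2-t^2I)^{1/2}\|^2. \tag{7}$$

Define

$$\mathcal P'=\mathcal P-\mathcal W,\quad B=\mathcal P'H\mathcal P',\quad X=\mathcal P'H(I-\mathcal P),\quad\Phi=(I-\mathcal P)Y\Lambda.$$

Then $\|B\|\le t_0$ and $\|\Phi\|\le\beta$. Since $\mathcal P'H\mathcal W=0$, we have $\mathcal P'H=B+X$. It follows that

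$$B^2+XX^T=\mathcal P'H^2\mathcal P'\preceq\gamma^2\mathcal P',\qquad\mathcal P'Y\Lambda=B\mathcal P'Y+X\Phi\Lambda^{-1}.$$

As $\|B\|\|\Lambda^{-1}\|<1$, the second equation can be solved for $\mathcal P'Y$ by iteration. Adding $(I-\mathcal P)Y=\Phi\Lambda^{-1}$ gives

$$(I-\mathcal W)Y(\Lambda^2-t^2I)^{1/2}=\sum_{i\ge0}L_i\Phi R_i,$$

where $L_0=I-\mathcal P$, $L_i=t^{-i}B^{i-1}X$ for $i\ge1$, and $R_i=t^i\Lambda^{-i-1}(\Lambda^2-t^2I)^{1/2}$. Summing geometric series gives $\sum_iR_i^TR_i=I$ and

$$\sum_iL_iL_i^T\preceq(I-\mathcal P)+\mathcal P'(\gamma^2I-B^2)(t^2I-B^2)^{-1}\preceq2I.$$

The last step holds because $(\gamma^2-x)/(t^2-x)\le2$ for $0\le x\le t_0^2$. By (F1) and (7), $\gamma^2\le t^2+2\beta^2$, which is the claim. ∎

The third lemma is a smooth form of the triangular truncation bound. Its cosecant sum is the one that appears in [13].

**Lemma 10.** *Let $x_j>0$ and $y_i\ge0$. Suppose there are numbers $\hat x_j>0$, taking at most $N$ values, with $|\ln(x_j/\hat x_j)|\le h$. Then*

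$$\left\|\left[\frac{x_j-y_i}{x_j+y_i}\right]\right\|_S\le\frac2\pi\ln N+1.2+\frac h2.$$

*Proof.* First suppose $x_j=\hat x_j$. Let $\zeta>0$ be random with $\Pr(\zeta>t)=1/(1+t)$. The matrix in question is the expectation of the matrix with entry $1$ if $\zeta x_j>y_i$ and $-1$ otherwise.

For fixed $\zeta$, this sign matrix has the form $[\chi(a_j-b_i)]$. Here $a_j\in\{1,\dots,N\}$ is the position of $x_j$ among the distinct values in increasing order, $b_i\in\{1,\dots,N+1\}$, and $\chi(l)$ is $1$ for $l\ge0$ and $-1$ for $l<0$. With $\omega_q=(2q-1)\pi/(2N)$,

$$\chi(l)=\frac1N\sum_{q=1}^N\frac{\sin((2l+1)\omega_q)}{\sin\omega_q}\qquad(-N\le l\le N-1).$$

For $l\ge0$, this holds because the quotient equals $1+2\sum_{s=1}^l\cos(2s\omega_q)$ and each cosine sums to zero over $q$. For $l<0$, note that both sides change sign under $l\mapsto-1-l$.

By (F2), each matrix $[\sin((2a_j-2b_i+1)\omega_q)]$ has multiplier norm at most $1$. So the norm we seek is at most $N^{-1}\sum_q\csc\omega_q$. This equals $1$ for $N=1$. For $N\ge2$, separate the two extreme terms and use convexity of $\csc$ for the others:

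$$\frac1N\sum_q\csc\omega_q\le\frac2{N\sin(\pi/2N)}+\frac1\pi\int_{\pi/N}^{\pi-\pi/N}\csc t\,dt\le\sqrt2+\frac2\pi\ln\frac{2N}\pi\le\frac2\pi\ln N+1.2.$$

In general, interpolate by $x_j(s)=\hat x_je^{sh_j}$ for $0\le s\le1$, where $h_j=\ln(x_j/\hat x_j)$. The derivative of the $(i,j)$ entry is $h_j/2$ times

$$\frac{4xy}{(x+y)^2}=\int_0^\infty(2xe^{-xt})(2ye^{-yt})\,t\,dt,\qquad x=x_j(s),\ y=y_i.$$

Both factors have norm at most $1$ in $L^2(t\,dt)$. By (F2), the derivative has multiplier norm at most $h/2$. Integrating over $s$ completes the proof. ∎

### A.3 Proof of Theorem 2

Scale so that $\sigma_{p+1}=1$. By transposing, we may assume $\mathcal C_\Omega\le\mathcal C_\Psi$. Put

$$H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad\mathcal P=P\oplus Q.$$

By (3), the last hypothesis of Lemma 9 holds with $\beta=\mathcal C$ for every $t_0\ge1$. Taking $\mathcal W=ZZ^T\oplus WW^T$ and $t_0=\sigma_{k+1}$ gives

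$$\|A(I-WW^T)\|^2\le\sigma_{k+1}^2+4\mathcal C^2. \tag{8}$$

It remains to bound the second term of (6). Call $j\le k$ *high* if $\theta_j^2>1+\mathcal C^2$, and *low* otherwise. Split $Z=(Z_h\ Z_l)$, $W=(W_h\ W_l)$ and $\Theta=\Theta_h\oplus\Theta_l$ accordingly. An empty group contributes nothing.

**Step 1: low indices.** If there is a low index, Lemma 9 applies with $\mathcal W=Z_hZ_h^T\oplus W_hW_h^T$ and $t_0^2=1+\mathcal C^2$. It gives $\|AW_l\|^2\le1+5\mathcal C^2$. By Lemma 8, $\Theta_l^2\succeq(1-\mathcal C^2)I$. Hence

$$\|(I-P)AW_l\|^2=\lambda_{\max}(W_l^TA^TAW_l-\Theta_l^2)\le6\mathcal C^2. \tag{9}$$

**Step 2: an exact equation for the high indices.** The projector $E=(I-U_1U_1^T)\oplus(I-V_1V_1^T)$ commutes with $H$, and $G=E(I-H)$ satisfies $0\preceq G\preceq2I$. Writing $E(x;y)=(x_2;y_2)$, we have

$$\|G^{1/2}(x;y)\|^2=\|x_2\|^2+\|y_2\|^2-2x_2^TAy_2.$$

Since $\|Ay_2\|\le\|y_2\|$, it follows that

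$$\|Ay_2-x_2\|\le\|G^{1/2}(x;y)\|\le\|x_2\|+\|y_2\|. \tag{10}$$

Let $P_1$ and $Q_1$ be the orthogonal projectors onto the ranges of $PU_1$ and $QV_1$. Put $\mathcal P_1=P_1\oplus Q_1$ and $\mathcal P_2=\mathcal P-\mathcal P_1$. Then $\mathcal P_2(I-E)=\mathcal P_2\mathcal P(I-E)=0$, so $\mathcal P_2G=\mathcal P_2(I-H)$.

The vector $s_j=(z_j;w_j)$ satisfies $\mathcal Ps_j=s_j$ and $\mathcal PHs_j=\theta_js_j$. Therefore

$$\mathcal P_2Gs_j=(1-\theta_j)\mathcal P_2s_j=(1-\theta_j)(s_j-\mathcal P_1s_j).$$

Multiply by $G^{1/2}$, and set $\Gamma=G^{1/2}\mathcal P_2G^{1/2}$, $\xi_j=G^{1/2}s_j$ and $\phi_j=G^{1/2}\mathcal P_1s_j$. For high $j$ we obtain

$$\xi_j=(\theta_j-1)\big(\Gamma+(\theta_j-1)I\big)^{-1}\phi_j.$$

Let $\Xi$ and $\Phi$ have these vectors as columns. In an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\gamma_i\in[0,2]$, this reads

$$\Xi=M\circ\Phi,\qquad M_{ij}=\frac{\theta_j-1}{\theta_j-1+\gamma_i}. \tag{11}$$

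**Step 3: the norm of $\Phi$.** Since $\Sigma_1\succeq I$, (3) gives $\|(I-P)U_1\|\le\mathcal C_\Omega$ and $\|(I-Q)V_1\|\le\mathcal C_\Psi$. For a unit vector $a$, put $x=P_1Z_ha$ and $y=Q_1W_ha$. These have norm at most $1$, so (F4) gives $\|x_2\|\le\mathcal C_\Omega$ and $\|y_2\|\le\mathcal C_\Psi$. By (10), $\|\Phi\|\le\mathcal C$.

**Step 4: the norm of the multiplier.** By continuity we may assume $\gamma_i<2$ when bounding $\|M\|_S$. With the scalars $x_j=(\theta_j-1)/(\theta_j+1)\in(0,1)$ and $y_i=\gamma_i/(2-\gamma_i)$,

$$M_{ij}=\frac{x_j(1+y_i)}{x_j+y_i}=\frac{1+x_j}2+\frac{1-x_j}2\cdot\frac{x_j-y_i}{x_j+y_i}.$$

For high $j$ we have $\sigma_j^2>1+\mathcal C^2$, so the scale $n_j$ is defined. Lemma 8 gives $\sigma_j^2-1\le2(\theta_j^2-1)$. Since $x_j=(\theta_j^2-1)/(\theta_j+1)^2$ and $1<\theta_j\le\sigma_j$,

$$\tfrac18(1-\tau_j^2)\le x_j\le1-\tau_j^2.$$

Thus $\ln x_j$ lies in $[-n_j-1-\ln8,\ -n_j]$, an interval of length less than $3.2$. Take $\ln\hat x_j$ to be its midpoint. Lemma 10 with $h=1.6$ gives

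$$\|M\|_S\le1+\frac12\Big(\frac2\pi\ln N+2\Big)=\frac{\ln N}\pi+2.$$

By (11) and Step 3, $\|\Xi\|\le(\pi^{-1}\ln N+2)\,\mathcal C$.

**Step 5: conclusion.** For a unit vector $a$, let $x=Z_ha$ and $y=W_ha$. Since $(I-P)x=0$,

$$(I-P)Ay=(I-P)(Ay_2-x_2)+(I-P)A_py-(I-P)U_1U_1^Tx.$$

By (10), the first term has norm at most $\|\Xi\|$. Each of the other two has norm at most $\mathcal C_\Omega\le\mathcal C/2$. Hence

$$\|(I-P)AW_h\|\le\Big(\frac{\ln N}\pi+3\Big)\mathcal C.$$

Finally, $\|(I-P)AW\|^2\le\|(I-P)AW_h\|^2+\|(I-P)AW_l\|^2$. Together with (6), (8) and (9), this proves the theorem. ∎

### A.4 Proof of Theorem 3

Scale so that $\sigma_{k+1}=1$. Put $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and $\delta_j=1-\sigma_j^{-2}>0$. Let $O$ be a $k\times k$ matrix with $\|O\|\le1$, and let $D=\operatorname{diag}(d_i)$. Both are chosen below. Consider

$$A=\begin{pmatrix}\Sigma&&\\&I&\\&&I\end{pmatrix},\qquad\Pi_c=\begin{pmatrix}I&0\\0&I\\\alpha O&D\end{pmatrix},\qquad\Pi_r=\begin{pmatrix}I&0\\0&I\\0&0\end{pmatrix}.$$

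Then (2) holds with $\mathcal C_\Omega=\alpha$ and $\mathcal C_\Psi=0$, and $Q=I\oplus I\oplus0$.

**Reduction to actual columns.** Replace $\Pi_c$ by an orthonormal basis of its range, which leaves $P$ unchanged. For this basis, $\Pi_c\Omega_1^\dagger y$ is the shortest vector in the range whose first block is $y$. Comparing it with $(y;0;\alpha Oy)$ shows that $\|\Omega_2\Omega_1^\dagger\|\le\alpha$ still holds.

Now complete the basis to an orthogonal matrix and multiply $A$ by it on the right. The sketches become selections of the first $2k$ columns and rows, and the singular values and the error do not change. It therefore suffices to analyze the matrices displayed above.

**The error.** Let $Z_3$ be the last block of $Z$. The last block row of $F$ is $(0\ 0\ I)-Z_3\Theta W^T$, and the last block of $W$ is zero. Hence

$$\|F\|^2\ge1+\|Z_3\Theta\|^2. \tag{12}$$

As $\alpha\to0$, $\tilde A$ converges to the direct sum of $\Sigma$ and a matrix of norm at most $1$. So $\theta_j\to\sigma_j>1$.

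Write $z_j=(y_j;t_j;u_j)$. Membership in the range of $C$ means that $u_j=\alpha O\Sigma^{-1}y_j+Dt_j$. Moreover, $(AQA^T-\theta_j^2I)z_j$ is orthogonal to the range of $C$. Testing against the second block column of $C$ gives $(1-\theta_j^2)t_j=\theta_j^2Du_j$. Eliminating $t_j$, we find

$$u_j=\alpha\,\delta_j'(\delta_j'I+D^2)^{-1}O\Sigma^{-1}y_j,\qquad\delta_j'=1-\theta_j^{-2}.$$

Every sequence $\alpha\to0$ has a subsequence along which $(y_1\ \cdots\ y_k)$ converges to an orthogonal matrix $Y$ commuting with $\Sigma$. Along that subsequence,

$$\alpha^{-1}Z_3\Theta\to(M\circ O)Y,\qquad M_{ij}=\frac{\delta_j}{\delta_j+d_i^2}.$$

By (12), the limit inferior in the theorem is at least $\|M\circ O\|^2$.

**Choice of $O$ and $D$.** Taking $D=0$ and $O=I$ gives $\|M\circ O\|=1$.

For the logarithmic bound, take $d_i^2=\delta_i$. Pick one index from every second occupied scale. This gives $L\ge N_0/2$ indices $j_1,\dots,j_L$ with $\delta_{j_{a+1}}\ge e\,\delta_{j_a}$. Set $O_{j_aj_b}=1/(\pi(b-a))$ for $a\ne b$, and set all other entries to zero. This is the classical test matrix for triangular truncation, and $\|O\|\le1$ by (F3).

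For $a<b$,

$$M_{j_aj_b}-M_{j_bj_a}=\frac{\delta_{j_b}-\delta_{j_a}}{\delta_{j_b}+\delta_{j_a}}\ge1-2e^{-(b-a)}.$$

Evaluating $M\circ O$ on the normalized indicator vector of the chosen indices gives

$$\|M\circ O\|\ge\frac1\pi\sum_{l=1}^{L-1}\Big(1-\frac lL\Big)\frac{1-2e^{-l}}l\ge\frac{\ln L-1+2\ln(1-e^{-1})}\pi\ge\frac{\ln N_0}\pi-1.$$

The better of the two choices proves the theorem. ∎

*Remark.* For $D=0$, $O=I$ and small $\alpha$, we have $\theta_j^2=\sigma_j^4/(\sigma_j^2+\alpha^2)$. The Frobenius excess is then $\sum_{j\le k}(\sigma_j^2-\theta_j^2)=(1+o(1))k\alpha^2$. So the factor $k$ in the Frobenius bound of [2] cannot be reduced.

### A.5 Proof of Theorem 5

Scale so that $\sigma_{k+1}=1$, and put $\beta=\mathcal C_\Omega\sigma_{p+1}$. Here $Q=P$, and we may take $W=Z$.

Apply Lemma 9 to $H=A-\frac12I$ with $\mathcal P=P$, $\mathcal W=ZZ^T$ and $t_0=\frac12$. Its hypotheses hold for two reasons. The discarded eigenvalues of $PAP$ lie in $[0,1]$. Also, the eigenvalues of $H$ of modulus above $\frac12$ are the numbers $\sigma_j-\frac12$ with $\sigma_j>1$, so (3) supplies the constant $\beta$.

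In an orthonormal basis beginning with $Z$, write

$$A=\begin{pmatrix}\Theta&X^T\\X&D\end{pmatrix},\qquad F=\begin{pmatrix}0&X^T\\X&D\end{pmatrix},\qquad D\succeq0.$$

The lemma says that $XX^T+D^2-D\preceq4\beta^2I$. With $\gamma=\sqrt{1+8\beta^2}$,

$$XX^T\pm\gamma D\preceq4\beta^2I+(\gamma+1)D-D^2\preceq\Big(\frac{\gamma^2-1}2+\frac{(\gamma+1)^2}4\Big)I\preceq\gamma^2I.$$

Taking Schur complements gives $\gamma I\mp F\succeq0$. Hence $\|F\|\le\gamma$. ∎

### A.6 Proof of Theorem 6

Scale so that $\sigma_{k+1}=1$, and let $\gamma=\|F\|\ge1$.

**The second-order bound.** We have $(I-P)F=(I-P)A$ and $PF=(\tilde A-\tilde A_k)+PA(I-Q)$. The last two summands have orthogonal row spaces. Therefore

$$\gamma^2\le\nu_c^2+\theta_{k+1}^2+\nu_r^2\le1+\nu^2.$$

**The fourth-order bound.** Let $\Delta=\sigma_k^2-1>0$, so that $1/g=1+1/\Delta$. If $\nu^2>\Delta/2$, then $\nu^2\le2\nu^4/g$ and we are done. Otherwise, two applications of Weyl's inequality give

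$$\theta_k^2\ge\sigma_k^2-\nu^2\ge1+\Delta/2.$$

In particular, the factors $Z,\Theta,W$ exist. We now use inertia and a Schur complement, in the manner of quadratic residual bounds for eigenvalues [14].

Let $u,v$ be unit vectors with $Fv=\gamma u$ and $F^Tu=\gamma v$. Put $a=Z^Tu$ and $b=W^Tv$. From $FW=(I-P)AW$ and $\gamma(I-P)u=(I-P)Av$, we get

$$\gamma^2b=W^TA^T(I-P)Av.$$

So $\|b\|\le\nu_c^2/\gamma^2$, and symmetrically $\|a\|\le\nu_r^2/\gamma^2$. Thus both $s=\|a\|^2+\|b\|^2$ and $\|a+b\|^2$ are at most $\nu^4/\gamma^4$.

Put $u'=u-Za$ and $v'=v-Wb$. Since $Av'=Fv'$, $A^Tu'=F^Tu'$ and $Z^TFW=0$,

$$u'^TAv'=\gamma(1-s),\qquad Z^TAv'=\gamma a,\qquad W^TA^Tu'=\gamma b.$$

The quadratic form $x^TAy-\frac12(\|x\|^2+\|y\|^2)$ has at most $k$ positive eigenvalues. Substituting $x=tu'+Zz$ and $y=tv'+Wz$ turns it into

$$t^2\big[\gamma(1-s)-1+s/2\big]+t\gamma\,z^T(a+b)+z^T(\Theta-I)z.$$

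This form on $\mathbb R^{k+1}$ therefore cannot be positive definite. Since $\Theta-I\succeq(\theta_k-1)I\succ0$, it follows that

$$\gamma-1\le s\Big(\gamma-\frac12\Big)+\frac{\gamma^2\|a+b\|^2}{4(\theta_k-1)}.$$

Multiply by $\gamma+1$, and use $(\gamma+1)(\gamma-\frac12)\le\gamma^4$ and $\gamma+1\le2\gamma^2$:

$$\gamma^2-1\le\nu^4\Big(1+\frac1{2(\theta_k-1)}\Big)\le\nu^4\Big(\frac54+\frac1{\theta_k^2-1}\Big)\le\nu^4\Big(\frac54+\frac2\Delta\Big)\le\frac{2\nu^4}g.$$

**The sketching model.** The matrices $A_p$ and $A-A_p$ have orthogonal row spaces, so (3) gives $\nu_c^2\le(1+\mathcal C_\Omega^2)\sigma_{p+1}^2$. The same argument applies to $\nu_r$. Finally, $2+\mathcal C_\Omega^2+\mathcal C_\Psi^2\le\mathcal C^2$ when $\mathcal C_\Omega\mathcal C_\Psi\ge1$. ∎

### A.7 Proof of Theorem 7

**Part (a).** We use the standard ridge argument; compare [6]. Scale so that $\sigma_{k+1}=1$. For $0<\lambda\le1$, the matrix $B=A^T(AA^T+\lambda I)^{-1/2}$ satisfies

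$$\|B\|\le1,\qquad\|B\|_F^2\le\sum_j\min\{1,\sigma_j^2/\lambda\}\le d/\lambda.$$

Apply Theorem 1 with $s=d/\lambda$ and $\epsilon=1/4$. It gives a diagonal $S$ with at most $K_0d/\lambda$ nonzero entries, for an absolute constant $K_0\ge1$, such that

$$AS^2A^T\succeq\tfrac12(AA^T-\lambda I).$$

Select the columns in the support of $S$. Compressing this inequality by $I-P$ gives $\nu_c^2\le\lambda$. Select the rows in the same way, and take $\lambda=K_0\eta$. Theorem 6 then proves (a) with $K=8K_0^2$.

**Part (b).** We couple one noiseless column to the noisy columns used in the lower bounds of [4]. Put $\Delta=\max\{2g_0,\eta\}\le1$ and $T=d/2$. Define $B\succ0$, $J\in\mathbb R^{2\times(n+1)}$ and $A'$ by

$$B^2=I_2+\frac\Delta2\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad J=\begin{pmatrix}1&0\\0&\mathbf 1^T/\sqrt n\end{pmatrix},\qquad A'=\begin{pmatrix}BJ\\ \big(\,0\ \ \sqrt{T/n}\,I_n\big)\end{pmatrix}.$$

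Let $A=3I_{k-1}\oplus A'$. As $n\to\infty$, $\sigma_k^2\to1+\Delta$ and $\sigma_{k+1}^2\to1$, with $\sigma_{k+1}\ge1$. So $g\to\Delta/(1+\Delta)>g_0$, and $d(A)\le k+1+T\le d$.

Omitting one of the first $k-1$ columns or rows gives error at least $3$. Otherwise, for large $n$, the error is that of the rank-one truncated CUR approximation of $A'$. From now on, $P$ and $Q$ refer to $A'$.

Up to permuting the noisy indices, there are finitely many selections, and their number does not depend on $n$ once $n\ge2\ell$. So we may fix one and let $n\to\infty$.

Let $Q_0$ be the $2\times2$ projector onto the span of the selected rows of $B$. Let $N_*=(B;0)^TP(B;0)$, which does not depend on $n$. The other selected rows are multiples of coordinate vectors whose images under $J$ tend to zero. Hence

$$(PA'Q)^T(PA'Q)=J^TQ_0N_*Q_0J+o(1).$$

If $Q_0N_*Q_0=0$, the squared error tends to $1+\Delta$. Otherwise, in each case below, $Q_0N_*Q_0$ has a simple top eigenvalue. Let $w$ be its unit eigenvector, and let $\varphi$ be the acute angle between $w$ and $(1,1)^T$. Applying the residual to $J^Tw'$, where $w'\perp w$ is a unit vector, shows that the squared error is at least

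$$\|Bw'\|^2-o(1)=1+\Delta\sin^2\varphi-o(1).$$

There are three cases.

1. *Exactly one row of $B$ is selected.* Then $w$ is parallel to some $Be_i$, and $\sin^2\varphi=1/(2+\Delta)\ge1/3$.

2. *Both rows of $B$ are selected, but the first column of $A'$ is not.* Then $w$ is parallel to $B^2e_2$, and $\sin^2\varphi=1/(1+(1+\Delta)^2)\ge1/5$.

3. *Both rows of $B$, the first column and $t\le\ell$ noisy columns are selected.* Put $\varsigma=1/(B^{-2})_{22}\ge1$. For $t\ge1$, the squared distance from $(By;0)$ to the selected column space is $\min_s\{\varsigma(y_2-s)^2+Ts^2/t\}$. For $t=0$, it is $\varsigma y_2^2$. In either case,
$$N_*=B^2-\mu e_2e_2^T,\qquad\mu=(1/\varsigma+t/T)^{-1}\ge\eta/3.$$
Thus $\tan2\varphi=\mu/\Delta$. Since $\Delta\ge\eta$,
$$\sin^2\varphi\ge\frac{\sin^22\varphi}4=\frac{\mu^2}{4(\mu^2+\Delta^2)}\ge\frac{\eta^2}{40\Delta^2}.$$

In every case the limiting excess is at least

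$$\frac{\eta^2}{40\Delta}\ge\frac1{80}\min\{\eta,\eta^2/g_0\}.$$

A sufficiently large $n$ gives the constant $1/100$ for all selections at once. ∎
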